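# Multiplicative Bounds for Energy Minimization with Label Subset Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Delong, Osokin, Isack and Boykov extended α-expansion to energies with data costs, metric smooth costs, and costs on subsets of labels. Their guarantee has factor $2c+d$, where $c$ measures the spread of the smooth costs and $d+1$ is the size of the largest subset with a cost. It also has an additive error equal to the sum of all label costs.

We give a deterministic polynomial-time graph-cut algorithm with no additive error. Suppose that the costs are non-negative and explicitly listed, with $n$ points and $k$ labels. Up to a fixed factor arbitrarily close to 1, the algorithm pays the optimum's data cost once, its smooth cost $2c$ times, and its label cost
$$\min\{(d+1)(1+\ln n),\ O(k^{1/3}\log k\log n)\}$$
times. Under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the coefficient $d+1$ is optimal for fixed $d$, when the logarithm is taken of the number of points a label can serve. We also prove, by a randomized reduction, that smooth costs raise the best approximation ratio only by logarithmic factors and a term $O(c\log k)$.

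**Keywords** Energy minimization · Label costs · Metric labeling · Graph cuts · Red-blue set cover

## 1 Label Cost Energies and Their Bounds

A labeling $f$ gives each point $p$ of a set $\mathcal P$ a label $f_p$ from a set $\mathcal L$. Let $n=|\mathcal P|$ and $k=|\mathcal L|$, with $n,k\ge2$. Delong et al. [7] proposed to choose $f$ by minimizing

$$E(f)=\overbrace{\sum_{p\in\mathcal P}D_p(f_p)}^{E_D(f)}+\overbrace{\sum_{pq\in\mathcal N}V_{pq}(f_p,f_q)}^{E_V(f)}+\overbrace{\sum_{L\in\mathcal C}h_L\,\delta_L(f)}^{E_H(f)}.\tag{$\star$}$$

Here $\mathcal N$ is a set of neighbouring pairs and $\mathcal C$ is an explicitly listed family of label subsets. The indicator $\delta_L(f)$ is 1 if $f$ uses a label of $L$, and 0 otherwise. Throughout, all finite costs are non-negative integers.

**Data costs.** We allow $D_p(\alpha)=\infty$, provided that every point has a label of finite cost. Let $m\le n$ be the largest number of points at which a single label has finite cost.

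**Smooth costs.** Each $V_{pq}$ is symmetric and vanishes exactly on pairs of equal labels. This includes every metric, and different pairs may have different metrics. Put
$$\bar V_{pq}=\max_{\alpha,\beta}V_{pq}(\alpha,\beta),\qquad c=\max_{pq\in\mathcal N}\frac{\bar V_{pq}}{\min_{\alpha\ne\beta}V_{pq}(\alpha,\beta)},$$
with $c=1$ if $\mathcal N$ is empty.

**Label costs.** We assume $h_L>0$ for $L\in\mathcal C$. A cost on all of $\mathcal L$ is a constant and is omitted. Put $d=\max_{L\in\mathcal C}|L|-1$, with $d=0$ if $\mathcal C$ is empty. For a subfamily $\mathcal R\subseteq\mathcal C$, write $h(\mathcal R)=\sum_{L\in\mathcal R}h_L$.

**The bound to be improved.** Theorem 1 of [7] compares a local minimum $\hat f$ of α-expansion [1] with a global minimum $f^*$:
$$E(\hat f)\le(2c+d)E(f^*)+h(\mathcal C).\tag{1}$$
The additive term counts the costs of labels that no good solution uses, and it can be arbitrarily larger than $E(f^*)$. Moreover, $d$ can be as large as $k-2$. Examples in [7] show that α-expansion suffers from both effects, so removing them requires different moves.

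Our algorithm removes the additive term and keeps the coefficient $2c$, up to an arbitrarily small loss. Its factor on the label costs is $\tilde O(k^{1/3})$, however large the subsets are and however they overlap.

**Related work.** Better guarantees are known for special energies. Hierarchical fusion [6] treats costs organized by a tree of labels. Dokania and Kumar [8] give multiplicative bounds for clique potentials that are diversities. Chekuri and Ene [4] round a convex relaxation to obtain ratio $O(\log n)$ for a class that includes Potts energies with per-label costs.

The last result gives ratio $O((c+d)\log n)$ for $(\star)$: replace each $V_{pq}$ by a Potts term and charge $h_L$ to every member of $L$. This is the best general multiplicative bound we know of, and it is still linear in $k$ for large subsets.

With no smooth costs and data costs in $\{0,\infty\}$, energy $(\star)$ is *red-blue set cover* [3]. Peleg [17] obtained ratio $O(\sqrt{k\log n})$ for that problem. Chlamtáč, Makarychev and Vakilian [5] improved this to $\tilde O(k^{1/3})$ by linear programming, and gave conditional evidence that the exponent cannot go below $1/4$. We reach their exponent for the full energy, without linear programming. We do not improve the exponent for red-blue set cover itself.

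Two of our ingredients come from this literature. Paying in advance for popular subsets and then working inside one subset is the strategy of [5]. Local search on Rosenthal's harmonic potential [18], with each cost shared among its users, was applied to set cover by Gupta, Lee and Li [10]. We add a move that lets many labels share a purchase without enlarging the coefficient $2c$, and a combinatorial construction of the groups of labels that should share.

Section 2 gives the algorithm, its guarantee and a lower bound. Section 3 reduces the full energy to red-blue set cover. Section 4 discusses what remains open. The proofs are in the appendices.

## 2 A Graph-Cut Algorithm for $(\star)$

Fix a rational $\varepsilon\in(0,1/4]$. Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$.

### 2.1 Sharing Label Costs Among Points

An ordinary expansion earns $h_L$ only if it removes every user of $L$ at once. We reward partial progress as well.

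Let $\mathcal R\subseteq\mathcal C$ be a family of *prepaid* subsets, which the search will treat as free. Put $\mathcal C'=\mathcal C\setminus\mathcal R$, and let $E'$ be $(\star)$ with $\mathcal C'$ in place of $\mathcal C$. With $n_L(f)=|\{p:f_p\in L\}|$, define
$$\Phi(f)=E_D(f)+E_V(f)+\sum_{L\in\mathcal C'}h_LH_{n_L(f)}.$$
Then $E'\le\Phi\le H_nE'$.

Given a labeling $f$ of finite energy, the *price* of a point is its share of $E'(f)$:
$$\pi_p=D_p(f_p)+\frac12\sum_{q:\,pq\in\mathcal N}V_{pq}(f_p,f_q)+\sum_{L\in\mathcal C':\,f_p\in L}\frac{h_L}{n_L(f)}.$$
Write $\pi(X)=\sum_{p\in X}\pi_p$, so that $\pi(\mathcal P)=E'(f)$. If $f'$ agrees with $f$ outside $X$, define its *saving* as
$$\operatorname{sav}(X,f')=\pi(X)-\sum_{p\in X}D_p(f'_p)-\sum_{\substack{pq\in\mathcal N\text{ meeting }X\\ f'_p\ne f'_q}}\bar V_{pq}.$$

**Lemma 1** *If $f'$ agrees with $f$ outside $X$, and $j_L=|\{p\in X:f'_p\in L\}|$, then*
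$$\Phi(f)-\Phi(f')\ge\operatorname{sav}(X,f')-\sum_{L\in\mathcal C'}h_LH_{j_L}.$$

### 2.2 Group Moves

A *group* is a set $G\subseteq\mathcal L$ together with a *bundle* $\mathcal B_G\subseteq\mathcal C'$. A move by $G$ pays once for the bundle. Each label $\alpha\in G$ that it uses pays separately for its other subsets. The two costs are
$$b_G=h(\mathcal B_G),\qquad w_{G,\alpha}=\sum_{L\in\mathcal C'\setminus\mathcal B_G:\ \alpha\in L}h_L.$$

Let $\operatorname{cut}(S)$ be the sum of $\bar V_{pq}$ over the pairs with exactly one end in $S$, and put
$$K_\alpha(S)=\sum_{p\in S}D_p(\alpha)+\operatorname{cut}(S).$$
The move visits each label of the group once. It uses the prices of $f$ throughout, and each price can be collected only once.

GROUPMOVE$(f,G)$

```
1  f' := f;  X := {}
2  for each α ∈ G
3      S := a minimizer of  K_α(S) − (1−ε) π(S \ X)
4      if  K_α(S) + H_m w_{G,α} < (1−ε) π(S \ X)
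5          f'_p := α for all p ∈ S;  X := X ∪ S
6  return f'
```

Line 3 minimizes unary terms plus a cut function, so it takes one graph cut [13].

A *plan* consists of a prepaid family and a list of groups. Every plan includes each singleton $\{\alpha\}$ with the empty bundle. For a given plan we run the following search.

GROUPEXPANSION

```
1  f := any labeling of finite energy
2  while some group G gives f' = GROUPMOVE(f,G)
          with Φ(f) − Φ(f') > ε² E'(f) / k
3      f := f'
4  return f
```

### 2.3 Choosing the Groups

The full algorithm runs GROUPEXPANSION on several plans and returns the labeling of least energy $E$. Two of the plans have only the singleton groups: one with $\mathcal R=\emptyset$ and one with $\mathcal R=\mathcal C$.

There is one more plan for each power of two $\Omega$ with $1\le\Omega\le2h(\mathcal C)$. The number $\Omega$ is a guess of the optimum's label cost. Put
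$$\ell=\lceil\log_2 2k\rceil,\qquad Q=\Big\lceil\big(k\,\ell^2H_n^2/\varepsilon\big)^{1/3}\Big\rceil.$$
Start with $\mathcal R=\emptyset$, and maintain the weights
$$w_\alpha=\frac1\Omega\sum_{L\in\mathcal C':\ \alpha\in L}h_L.$$
Call $\alpha$ *eligible* if $w_\alpha\le1$ at the start.

**Prepaying.** As long as some $L\in\mathcal C'$ satisfies
$$\sum_{\text{eligible }\alpha\in L}\frac1{w_\alpha+1/k}>\frac{k\ell}{Q},\tag{2}$$
move $L$ to $\mathcal R$ and update the weights.

**Grouping.** After prepaying, call an eligible label *costly* if $w_\alpha>1/k$. For each $L\in\mathcal C'$ and each costly $\beta\in L$, create the group
$$G=G_{L,\beta}=\{\text{costly }\alpha\in L:\ w_\alpha\le w_\beta\}$$
with bundle
$$\mathcal B_G=\Big\{L'\in\mathcal C':\ \sum_{\alpha\in G\cap L'}\frac1{w_\alpha}>\frac Q{H_n}\Big\}.\tag{3}$$

### 2.4 Optimality Guarantees

**Theorem 1** *Under the assumptions of Section 1, the algorithm is deterministic and runs in time polynomial in the input size and $1/\varepsilon$. Its output $\hat f$ satisfies, for every labeling $f^*$,*
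$$(1-2\varepsilon)E(\hat f)\le E_D(f^*)+2c\,E_V(f^*)+\min\{\rho\,E_H(f^*),\ h(\mathcal C)\},\tag{4}$$
*where*
$$\rho=\min\{(d+1)H_m,\ 5Q+2H_n\},\qquad Q=O\big(\varepsilon^{-1/3}k^{1/3}(\log k\log n)^{2/3}\big).$$

Appendix A contains the proof. The theorem has the following consequences.

- The approximation ratio is at most $\max\{2c,\rho\}/(1-2\varepsilon)$, whatever the magnitudes of the label costs.
- For fixed $\varepsilon$, large subsets contribute a factor of at most $\tilde O(k^{1/3})$. This factor multiplies only the label costs that $f^*$ pays.
- Apart from the factor $1-2\varepsilon$, bound (4) is at least as strong as (1) on every instance.

Theorem 1 follows from a bound that holds for any plan. Let $\mathcal L^*$ be the set of labels used by $f^*$.

**Lemma 2** *Assign each $\alpha\in\mathcal L^*$ to a group $G(\alpha)\ni\alpha$ of a plan, and let $\mathcal G^*$ be the set of groups so used. The output $f$ of GROUPEXPANSION on that plan satisfies*
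$$(1-2\varepsilon)E(f)\le E_D(f^*)+2c\,E_V(f^*)+\Lambda,$$
*where*
$$\Lambda=h(\mathcal R)+H_m\sum_{\alpha\in\mathcal L^*}w_{G(\alpha),\alpha}+\frac{H_n}\varepsilon\sum_{G\in\mathcal G^*}b_G.\tag{5}$$

**Worst-case examples.** Two simplified examples from [7] show what the ingredients do. Neither has smooth costs.

In the first, point $p$ may take $\alpha$ or $\gamma$, and point $q$ may take $\beta$ or $\gamma$, all at zero data cost. Only $\gamma$ has a label cost. The labeling $(\gamma,\gamma)$ is a local minimum of α-expansion, although the optimum is 0. Under $\Phi$, moving $p$ to $\alpha$ already earns half of the cost of $\gamma$.

In the second, each point may take a private label at data cost 0 or a common label at data cost 1. The set of all private labels has cost 1. Using the common label everywhere costs $k-1$, against an optimum of 1. With nothing prepaid, no single-label move lowers $\Phi$. Thus the potential alone leaves a factor linear in $k$, which the plans remove.

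For fixed $d$, on the other hand, the term $(d+1)H_m$ is asymptotically best possible.

**Theorem 2** *Assume the Unique Games Conjecture. There is a constant $C$ such that, for every fixed $d\ge0$ and every sufficiently large fixed $m$, it is NP-hard to approximate $(\star)$ within*
$$(d+1)(\ln m-C\ln\ln m)$$
*on instances whose subsets have at most $d+1$ labels and whose labels each have finite cost at no more than $m$ points. This holds with no smooth costs and with data costs in $\{0,\infty\}$.*

See Appendix B for the proof. The conjecture is due to Khot [11], and a proof of it has been announced in [16]. The case $d=0$ is Trevisan's theorem [19]. For Potts terms, the coefficient $2c=2$ is also optimal under the conjecture [12,15].

## 3 Relationship to Red-Blue Set Cover

We now ask whether smooth costs could obstruct a further improvement of $\rho$. For a label set $A$, let
$$\operatorname{cost}(A)=\sum_{L\in\mathcal C:\ L\cap A\ne\emptyset}h_L.$$
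In the *covering problem* for these label costs, we are given non-empty lists of labels and seek a cheapest $A$ that meets every list. This is red-blue set cover, and it is a special case of $(\star)$. The next theorem is a converse that keeps the labels and the label costs unchanged.

**Theorem 3** *Suppose that a polynomial-time algorithm approximates the covering problem within $\rho_0$, for the given label costs and any $k+2$ lists. Let $1\le t\le k$ be an integer. Under the assumptions of Section 1, a randomized algorithm running in time polynomial in the input size and $1/\varepsilon$ finds, with probability at least $0.99$, a labeling $\hat f$ such that for every $f^*$*
$$(1-2\varepsilon)E(\hat f)\le E_D(f^*)+2c(t+1)E_V(f^*)+\rho_1E_H(f^*),\tag{6}$$
*where $\rho_1=O(\varepsilon^{-2}k^{1/t}\log k\log n)\,\rho_0$.*

Appendix C contains the proof. Taking $t=\lceil\log_2k\rceil$ and $\varepsilon=1/4$ gives ratio
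$$O(c\log k+\rho_0\log k\log n).$$
A constant $t$ keeps the smooth coefficient at $O(c)$ and adds only $1/t$ to the exponent of $k$. Any improvement for red-blue set cover therefore carries over to $(\star)$, including improvements for special families of subsets.

## 4 Discussion

Theorem 1 concerns a new algorithm. It does not sharpen the analysis of ordinary α-expansion, and we have made no experimental comparison between the two.

**The exponent.** By Theorem 3, for bounded $c$ and up to logarithmic factors, the best exponent of $k$ for $(\star)$ equals the best exponent for weighted red-blue set cover, when randomized algorithms are allowed. We do not determine that exponent. We also do not know whether Theorem 3 holds with $2c$ in place of $2c(t+1)$.

**Other co-occurrence costs.** Ladický et al. [14] consider more general monotone functions of the set of used labels. Our prices rely on the label cost being a non-negative sum of indicators, and our theorems do not cover that larger class.

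## A - Optimality Results

**Proof of Lemma 1.** Under $f$, the data terms of $X$ and the pairs meeting $X$ cost at least the data and smooth parts of $\pi(X)$. Under $f'$, they cost at most the two sums subtracted in $\operatorname{sav}(X,f')$. The other data and smooth terms do not change.

For $L\in\mathcal C'$, write $n_L=n_L(f)$ and $i_L=|\{p\in X:f_p\in L\}|$. Then
$$H_{n_L-i_L+j_L}\le H_{n_L-i_L}+H_{j_L}\le H_{n_L}-\frac{i_L}{n_L}+H_{j_L},$$
where $0/0$ is read as 0. The sum $\sum_Lh_Li_L/n_L$ is the label part of $\pi(X)$. Adding these estimates proves the lemma. ∎

**Proof of Lemma 2.** We may assume that $E(f^*)$ is finite. Let $P_\alpha=\{p:f^*_p=\alpha\}$. Fix a group $G\in\mathcal G^*$ and run GROUPMOVE on the final labeling $f$. Let $f'$ and $X$ be the results, and let $\Delta_G=\Phi(f)-\Phi(f')$.

Let $A\subseteq G$ be the labels that pass the test in line 4, and let $S_\alpha$ be their sets. Let $\Gamma_\alpha>0$ be the margin by which $\alpha\in A$ passes, and put $\Gamma_\alpha=0$ for $\alpha\in G\setminus A$. Each point of $X$ enters $X$ exactly once, so
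$$\sum_{\alpha\in G}\Gamma_\alpha=(1-\varepsilon)\pi(X)-\sum_{\alpha\in A}\big(K_\alpha(S_\alpha)+H_mw_{G,\alpha}\big).\tag{7}$$

Suppose that a pair meets $X$ and has different labels in $f'$. The last set $S_\alpha$ containing one of its ends does not contain the other, so the pair is counted in $\operatorname{cut}(S_\alpha)$. Since data costs are non-negative,
$$\operatorname{sav}(X,f')\ge\pi(X)-\sum_{\alpha\in A}K_\alpha(S_\alpha).$$
For $L\in\mathcal B_G$ we use $H_{j_L}\le H_n$. For the other subsets, $|S_\alpha|\le m$ and subadditivity give $H_{j_L}\le|L\cap A|\,H_m$. Lemma 1 and (7) now yield
$$\Delta_G\ge\sum_{\alpha\in G}\Gamma_\alpha+\varepsilon\pi(X)-H_nb_G\ge\varepsilon\Big(\sum_{\alpha\in G}\Gamma_\alpha+\pi(X)\Big)-H_nb_G.\tag{8}$$

Let $\alpha\in\mathcal L^*$ have $G(\alpha)=G$. The set $P_\alpha$ was a candidate in line 3, and $X$ only grows during the move. Hence
$$\Gamma_\alpha+\pi(P_\alpha\cap X)\ge(1-\varepsilon)\pi(P_\alpha)-K_\alpha(P_\alpha)-H_mw_{G,\alpha}.$$
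The sets $P_\alpha$ are disjoint and all $\Gamma_\alpha$ are non-negative. Therefore (8) gives
$$\Delta_G\ge\varepsilon\sum_{\alpha:\,G(\alpha)=G}\Big((1-\varepsilon)\pi(P_\alpha)-K_\alpha(P_\alpha)-H_mw_{G,\alpha}\Big)-H_nb_G.\tag{9}$$

Sum (9) over the at most $k$ groups of $\mathcal G^*$. By the stopping rule, the left sides sum to at most $\varepsilon^2E'(f)$. On the right, $\sum_\alpha\pi(P_\alpha)=E'(f)$. As in [1], a pair separated by $f^*$ lies on the boundary of two sets $P_\alpha$, so
$$\sum_\alpha K_\alpha(P_\alpha)\le E_D(f^*)+2cE_V(f^*).$$
Dividing by $\varepsilon$ and rearranging, we obtain
$$(1-2\varepsilon)E'(f)\le E_D(f^*)+2cE_V(f^*)+\Lambda-h(\mathcal R).$$
Finally, $E(f)\le E'(f)+h(\mathcal R)$. ∎

**Lemma 3** *If $\Omega/2<E_H(f^*)\le\Omega$, then the plan for $\Omega$ admits an assignment with*
$$\Lambda\le(5Q+2H_n)E_H(f^*).$$

**Proof.** Measure label costs in units of $\Omega$, and put $\eta=E_H(f^*)\in(1/2,1]$. Every label of $\mathcal L^*$ is eligible. Note that $\ln(k+1)\le1+\ln k\le\ell$.

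*Prepaid subsets.* Consider the sum of $\ln(w_\alpha+1/k)$ over eligible labels. By (2), prepaying $L$ lowers this sum by at least $h_Lk\ell/Q$. Its total decrease is at most $k\ln(k+1)$. Hence
$$h(\mathcal R)\le Q.\tag{10}$$
When prepaying stops, every $L\in\mathcal C'$ satisfies
$$\sum_{\text{costly }\alpha\in L}\frac1{w_\alpha}\le\frac{2k\ell}Q.\tag{11}$$

*The assignment.* Assign each non-costly label of $\mathcal L^*$ to its singleton group. These labels contribute at most 1 to $\sum_\alpha w_{G(\alpha),\alpha}$.

Let $\mathcal C^*$ consist of the members of $\mathcal C'$ that meet $\mathcal L^*$, so that $h(\mathcal C^*)\le\eta$. Give each $L\in\mathcal C^*$ an independent exponential clock of rate $h_L$. Each costly $\alpha\in\mathcal L^*$ *chooses* the subset containing it whose clock rings first. It chooses a given $L\ni\alpha$ with probability $h_L/w_\alpha$.

Assign all labels that choose $L$ to the group $G_L=G_{L,\beta}$, where $\beta$ has the largest weight among them. If no label chooses $L$, put $G_L=\emptyset$, with the empty bundle.

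*Bundles.* For a group $G$ with bundle (3),
$$\frac Q{H_n}\,b_G\le\sum_{L'\in\mathcal C'}h_{L'}\sum_{\alpha\in G\cap L'}\frac1{w_\alpha}=|G|.\tag{12}$$
A costly $\alpha\in L$ belongs to $G_L$ only if some $\beta$ with $w_\beta\ge w_\alpha$ chooses $L$. The event that $L$ rings at time $\tau$ and is chosen by a given costly $\beta\in L\cap\mathcal L^*$ has density $h_Le^{-w_\beta\tau}$. The density of the clock itself is at most $h_L$. A union bound over $\beta$ gives
$$\Pr(\alpha\in G_L)\le h_L\int_0^\infty\min\{1,ke^{-w_\alpha\tau}\}\,d\tau=\frac{h_L(1+\ln k)}{w_\alpha}.$$
By (11), $\mathbb E|G_L|\le2h_Lk\ell^2/Q$. Together with (12) and the definition of $Q$, this gives
$$\frac{H_n}\varepsilon\,\mathbb E\sum_{G\in\mathcal G^*}b_G\le\frac{2\eta k\ell^2H_n^2}{\varepsilon Q^2}\le2\eta Q.\tag{13}$$

*Costs outside the bundles.* Fix $L,L'\in\mathcal C^*$. The groups $G_{L,\beta}$ are nested. Let $M$ be the largest one whose bundle omits $L'$, or the empty set if there is none. The set $M$ does not depend on the clocks.

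A label that chooses $L$ and pays separately for $L'$ lies in $M\cap L'$. By (3), the expected number of such labels is at most
$$\sum_{\alpha\in M\cap L'}\frac{h_L}{w_\alpha}\le\frac{h_LQ}{H_n}.$$
Multiply by $h_{L'}$, sum over $L$ and $L'$, and add the non-costly labels:
$$\mathbb E\sum_{\alpha\in\mathcal L^*}w_{G(\alpha),\alpha}\le1+\frac{\eta^2Q}{H_n}.\tag{14}$$

Substituting (10), (13) and (14) into (5), and using $H_m\le H_n$, we get
$$\mathbb E\Lambda\le Q+H_n+3\eta Q\le(5Q+2H_n)\eta.$$
Some outcome of the clocks achieves this bound. ∎

**Proof of Theorem 1.** Apply Lemma 2 to each plan.

- The plan with $\mathcal R=\mathcal C$ has $\Lambda=h(\mathcal C)$.
- The singleton plan with $\mathcal R=\emptyset$ has
$$\Lambda=H_m\sum_{L\in\mathcal C}h_L|L\cap\mathcal L^*|\le(d+1)H_mE_H(f^*).$$
This also settles the case $E_H(f^*)=0$.
- If $E_H(f^*)\ge1$, one of the guesses $\Omega$ satisfies the hypothesis of Lemma 3.

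The best output therefore satisfies (4).

There are polynomially many plans, each with at most $k+\sum_{L\in\mathcal C}|L|$ groups. A group move takes at most $k$ graph cuts, on rational capacities of polynomial length. Since $\Phi\le H_nE'$, each accepted move multiplies $\Phi$ by at most $1-\varepsilon^2/(kH_n)$. The value of $\Phi$ is either 0 or at least 1. A search that starts at value $\Phi_0$ thus accepts $O(kH_n\varepsilon^{-2}\log(\Phi_0+2))$ moves. ∎

## B - Hardness for Subsets of Bounded Size

We use two gap problems.

*Set cover* (Trevisan [19], using Feige's reduction [9]). There is a constant $C_0$ with the following property. Let $m$ be sufficiently large and put $\lambda=\ln m-C_0\ln\ln m$. Given sets of size at most $m$ and an integer $J$, it is NP-hard to distinguish instances that have a cover by $J$ sets from those in which every cover needs at least $\lambda J$ sets.

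*Unique games* [11]. An instance has a probability distribution on the edges of a bipartite graph, and a permutation $\sigma_e$ of an alphabet for each edge. Values $a_u,a_v$ satisfy $e=(u,v)$ if $a_v=\sigma_e(a_u)$. The conjecture states that, for each $\delta>0$ and some fixed alphabet, it is NP-hard to distinguish instances where weight $1-\delta$ can be satisfied from those where at most $\delta$ can.

**Proof of Theorem 2.** Put $r=d+1$, fix a small $\xi>0$, and let $\delta=\xi^2/r$. Reduce one SAT formula to both problems, so that both instances are positive or both are negative. Let $W$ be the right side of the game, and let $\mu$ be the marginal distribution on $W$.

*A cost function from the game.* Draw a left vertex $u$ from its marginal, and then draw $r$ independent edges $e_j=(u,v_j)$ conditioned on $u$. For every outcome and every symbol $a$, create the subset
$$\{(v_j,\sigma_{e_j}(a)):\ 1\le j\le r\}.$$
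Its cost is the probability of the outcome. Costs of equal subsets are added.

For $Y\subseteq W$, let $\varphi(Y)$ be the least cost of a set of pairs containing some $(v,a_v)$ for every $v\in Y$. The function $\varphi$ is subadditive. The cost of $\{(v,a_v):v\in Y\}$ is the expected number of distinct symbols $\sigma_{e_j}^{-1}(a_{v_j})$, taken over the indices with $v_j\in Y$.

In the positive case, each such symbol differs from the value of $u$ with probability at most $\delta$. Thus $\varphi(W)\le1+r\delta=1+\xi^2$.

In the negative case, two given indices produce the same symbol with probability at most $\delta$. Otherwise, giving each $u$ the symbol suggested by one random incident edge would satisfy expected weight greater than $\delta$. The number of distinct symbols is at least the number of indices minus the number of coinciding pairs, so
$$\varphi(Y)\ge r\mu(Y)-r^2\delta.\tag{15}$$
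Choose $Z\subseteq W$ to maximize $(1-\xi)r\mu(Z)-\varphi(Z)$. The maximum is non-negative, so (15) gives $\mu(Z)\le r\delta/\xi=\xi$. By subadditivity and maximality, every $Y$ satisfies
$$\varphi(Y)\ge\varphi(Y\cup Z)-\varphi(Z)\ge(1-\xi)r\,\mu(Y\setminus Z).\tag{16}$$

*The energy.* The points are the pairs $(x,v)$, where $x$ is an element of the set cover instance and $v\in W$. The labels are the triples $(T,v,a)$, where $T$ is one of its sets. Label $(T,v,a)$ has data cost 0 at the points $(x,v)$ with $x\in T$, and infinite cost elsewhere. For each $T$, put a separate copy of the above subset costs on the labels $(T,\cdot,\cdot)$.

Each label serves at most $m$ points, and each subset has at most $r$ labels. The construction has polynomial size, and its costs can be scaled to integers.

In the positive case, a cover by $J$ sets gives energy at most $(1+\xi^2)J$.

In the negative case, take any labeling of finite energy. Let $Y_T$ be the set of $v$ for which some label $(T,v,a)$ is used. For each $v$, the sets $T$ with $v\in Y_T$ form a cover. By (16), the energy is at least
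$$\sum_T\varphi(Y_T)\ge(1-\xi)r\sum_{v\notin Z}\mu(v)\,\lambda J\ge(1-\xi)^2r\lambda J.$$
For small enough $\xi$, the ratio between the two cases exceeds $r(\lambda-1)$. The theorem follows with $C=C_0+1$. ∎

## C - Reduction to the Covering Problem

We use $\Phi$ and the prices of Section 2.1 with nothing prepaid, so $E'=E$. Put $\theta=1/t$. For the current labeling $f$ and each label $\alpha$, one graph cut finds a minimizer $S_\alpha$ of
$$F_\alpha(S)=\sum_{p\in S}D_p(\alpha)+(t+1)\operatorname{cut}(S)-(1-\varepsilon)\pi(S).$$
For $A\subseteq\mathcal L$, write $U_A=\bigcup_{\alpha\in A}S_\alpha$.

A covering algorithm may return sets that overlap heavily, so the sum of their boundaries may be large. The next lemma extracts a good move regardless. Its random-order rule is the familiar one from [2,12].

**Lemma 4** *Given $A\subseteq\mathcal L$, let $\nu_p=|\{\alpha\in A:p\in S_\alpha\}|$, and order $A$ uniformly at random. For $1\le j\le k$, let $X_j=\{p:\nu_p\ge j\}$. Obtain $f^j$ from $f$ by giving each $p\in X_j$ the first label $\alpha$ with $p\in S_\alpha$. Then*
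$$\mathbb E\max_j\operatorname{sav}(X_j,f^j)\ge\varepsilon k^{-\theta}\pi(U_A).$$

**Proof.** Write $\bar V(Y,Y')$ for the sum of $\bar V_{pq}$ over the pairs between disjoint sets $Y$ and $Y'$. For $Y\subseteq S_\alpha$, the inequality $F_\alpha(S_\alpha)\le F_\alpha(S_\alpha\setminus Y)$ says that
$$\sum_{p\in Y}D_p(\alpha)+(t+1)\big[\bar V(Y,\mathcal P\setminus S_\alpha)-\bar V(Y,S_\alpha\setminus Y)\big]\le(1-\varepsilon)\pi(Y).$$
Put $y_p=\nu_p^{\theta-1}$ on $U_A$ and $y_p=0$ elsewhere. Apply the inequality to $Y=\{p\in S_\alpha:y_p>\tau\}$, integrate over $\tau>0$, and sum over $\alpha\in A$. This gives
$$\sum_{p\in U_A}\nu_p^\theta\bar D_p+(t+1)\sum_{pq\in\mathcal N}\bar V_{pq}\psi_{pq}\le(1-\varepsilon)\sum_p\nu_p^\theta\pi_p.\tag{17}$$
Here $\bar D_p$ is the mean of $D_p(\alpha)$ over the labels $\alpha\in A$ with $p\in S_\alpha$.

To compute $\psi_{pq}$, let $a=\nu_p\le b=\nu_q$, and let $i$ be the number of sets containing both points. If $a\ge1$, then $y_p\ge y_q$. If $a=0$, then $i=0$. In both cases,
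$$\psi_{pq}=(a-i)y_p+(b-i)y_q-i(y_p-y_q)=2(a-i)y_p+b^\theta-a^\theta.$$

Now choose $j$ independently, with probability $(j^\theta-(j-1)^\theta)/k^\theta$. A point $p$ lies in $X_j$ with probability $\nu_p^\theta/k^\theta$, and in that case its expected data cost is $\bar D_p$.

The pair $pq$ is charged in the saving only if exactly one end lies in $X_j$, or both do and they receive different labels. For $a\ge1$, the probability of this, multiplied by $k^\theta$, is
$$b^\theta-a^\theta+a^\theta\,\frac{a+b-2i}{a+b-i}\ \le\ b^\theta-a^\theta+a^\theta\Big(1-\frac ab\Big)+2(a-i)y_p.$$
Since
$$a^\theta\Big(1-\frac ab\Big)\le a^\theta\ln\frac ba\le t\,(b^\theta-a^\theta),$$
this is at most $(t+1)\psi_{pq}$. For $a=0$, the scaled probability is $b^\theta=\psi_{pq}$.

By (17), the expected saving is therefore at least
$$\varepsilon k^{-\theta}\sum_p\nu_p^\theta\pi_p\ge\varepsilon k^{-\theta}\pi(U_A).$$
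The best $j$ does at least as well as a random one. ∎

**Proof of Theorem 3.** Put
$$s=\lceil\varepsilon^{-1}\ln(4k+8)\rceil,\qquad\gamma=\frac{\varepsilon}{4s\lceil k^\theta\rceil},\qquad\rho_1=\frac{2H_n\rho_0}\gamma.$$
Start from any labeling of finite energy, and stop if the energy is ever 0. One *trial* at the current labeling $f$ is as follows.

1. Compute the sets $S_\alpha$.
2. Form $k+2$ independent lists. For each, sample $s$ points independently with probabilities $\pi_p/E(f)$, and list the labels $\alpha$ for which $S_\alpha$ contains a sampled point. If a list is empty, the trial fails.
3. Run the covering algorithm to obtain a label set $A$.
4. Form the labelings $f^j$ of Lemma 4. Accept the one of least $\Phi$ if it lowers $\Phi$ by more than $\gamma E(f)/2$.

Suppose that $f$ violates (6) for some $f^*$. We show that a trial then succeeds with probability at least $\gamma/2$.

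Let $P_\alpha=\{p:f_p^*=\alpha\}$. The function $F_\alpha$ is submodular and $S_\alpha$ minimizes it, so
$$-\pi(P_\alpha\cap S_\alpha)\le F_\alpha(P_\alpha\cap S_\alpha)\le F_\alpha(P_\alpha).$$
Summing over $\alpha\in\mathcal L^*$ gives
$$\pi(U_{\mathcal L^*})\ge(1-\varepsilon)E(f)-E_D(f^*)-2c(t+1)E_V(f^*)>\varepsilon E(f).$$
Hence $\mathcal L^*$ misses some list with probability at most $(k+2)e^{-\varepsilon s}\le1/4$.

A fixed label set $A$ with $\pi(U_A)<E(f)/(2s)$ meets each list with probability less than $1/2$. The probability that any such set meets all the lists is at most $2^k2^{-(k+2)}=1/4$.

With probability at least $1/2$, therefore, the returned set satisfies
$$\operatorname{cost}(A)\le\rho_0E_H(f^*),\qquad\pi(U_A)\ge\frac{E(f)}{2s}.$$
Condition on such an $A$. By Lemma 4, the best saving has expectation at least $2\gamma E(f)$. It never exceeds $E(f)$, so it is at least $\gamma E(f)$ with probability at least $\gamma$. In that event, Lemma 1 shows that $\Phi$ decreases by at least
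$$\gamma E(f)-H_n\rho_0E_H(f^*)>\frac{\gamma E(f)}2.$$
The last inequality holds because violating (6) implies $E(f)>\rho_1E_H(f^*)$. This proves the claim.

Each accepted trial multiplies $\Phi$ by at most $1-\gamma/(2H_n)$. Starting from value $\Phi_0$, at most $N=O(\gamma^{-1}H_n\log(\Phi_0+2))$ trials are accepted. Stop after
$$\big\lceil(2/\gamma)\ln(100(N+1))\big\rceil$$
consecutive failures. By a union bound over the at most $N+1$ labelings visited, the probability of stopping at one that violates (6) is at most $0.01$. The total number of trials is polynomial. ∎
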